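# Exact finite-dimensional representations of the Pitman–Yor process for mixture modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinite-dimensional priors for mixtures are often replaced by priors with at most $H$ atoms, at the price of an approximation error. The multinomial construction of Lijoi, Prünster and Rigon converges weakly to the Pitman–Yor process, with total variation error $O(1/H)$ on samples of a given size $n$. We show that the error can be removed altogether. We construct a prior with a bounded number of atoms whose samples of size $n$ have exactly the Pitman–Yor law, and whose posterior can be simulated directly. Its dimension is optimal up to a universal constant: for discount $\sigma\in(0,1)$, order $n^{1+\sigma}$ atoms are necessary and sufficient. For the Dirichlet process with total mass $\alpha$, the least number of atoms is $n+\{2\alpha+o(1)\}\log\log n$.

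## 1 Introduction

Mixtures driven by a discrete random probability measure are a standard Bayesian tool for clustering and density estimation. A common choice of mixing measure is the Pitman–Yor process $\tilde p_\infty\sim\mathrm{PY}(\sigma,\alpha;P)$ (Pitman and Yor, 1997). Throughout, $\sigma\in[0,1)$, $\alpha>-\sigma$, and $P$ is a diffuse probability measure on a Polish space $\Theta$. In a sample of size $n$ from $\tilde p_\infty$, the ties form a given partition with block sizes $n_1,\dots,n_k$ with probability

$$
\Pi_\infty(n_1,\dots,n_k)=\frac{v_k}{(\alpha+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{n_j-1},\qquad v_k=\prod_{j=1}^{k-1}(\alpha+j\sigma), \tag{1}
$$

where $(a)_n$ is the ascending factorial. Given the partition, the distinct values are independent draws from $P$. Since $\tilde p_\infty$ has infinitely many atoms, algorithms that store the mixing measure need a finite substitute.

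Ishwaran and James (2001) truncate the stick-breaking series after $H$ terms. For $\sigma>0$, their bound on the error in the marginal density of the data has order $H^{1-1/\sigma}$. Lijoi et al. (2019) propose the Pitman–Yor multinomial process, whose baseline measure is uniform on $H$ random points. They derive its partition law and posterior, and prove in their Theorem 5 that it converges weakly to $\tilde p_\infty$. Their Proposition 4 quantifies this convergence: for fixed $n$, the marginal densities $m_H,m_\infty$ and the random partitions $\Psi_{n,H},\Psi_{n,\infty}$ satisfy

$$
d_{\rm TV}(m_H,m_\infty)\le d_{\rm TV}\{\mathrm{pr}(\Psi_{n,H}),\mathrm{pr}(\Psi_{n,\infty})\}=O(1/H). \tag{2}
$$

Later work extends multinomial constructions to other normalized random measures (Lijoi et al., 2024). General theories are available for truncations (Campbell et al., 2019) and for approximations with independent jumps (Lee et al., 2023; Nguyen et al., 2024). All these guarantees leave a positive error bound at every finite $H$. A second line of research lets the dimension be random and unbounded. It includes the stopping rule of Arbel et al. (2019), slice and retrospective samplers (Walker, 2007; Papaspiliopoulos and Roberts, 2008), and the exact two-stage representation of Mena et al. (2026).

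We ask whether one can have both zero error and a deterministic bound on the dimension. Let $H_n$ be the least number of atoms with which a prior can reproduce the law of a Pitman–Yor sample of size $n$. Clearly $H_n\ge n$. Our main results are that $H_n$ is finite and that

$$
H_n\asymp n^{1+\sigma}\quad(0<\sigma<1),\qquad\qquad H_n=n+\{2\alpha+o(1)\}\log\log n\quad(\sigma=0). \tag{3}
$$

Thus, with a different finite-dimensional prior, both distances in (2) vanish, and (3) gives the dimension at which this becomes possible. The lower bounds apply to all random probability measures. To the best of our knowledge, neither the upper nor the lower bounds in (3) were previously available.

Several of the tools have precedents. Our prior is a tilted version of the normalized independent finite point processes of Argiento and De Iorio (2022), and tilting by a power of the total mass is familiar from Pitman and Yor (1997). Hackmann and Kuznetsov (2016) use Gaussian quadrature to approximate Lévy processes, and Arbel and Prünster (2017) use moment matching to choose truncation levels. Determining $H_n$ is a truncated realizability problem akin to those of Kuna et al. (2007) and Infusino et al. (2017).

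## 2 The Pitman–Yor quadrature process

**Definition 1.** A random probability measure $\tilde p$ on $\Theta$ is *$n$-exact* if $\theta^{(n)}=(\theta_1,\dots,\theta_n)$, with $\theta_i\mid\tilde p\overset{\rm iid}{\sim}\tilde p$, has the law of a sample of size $n$ from $\mathrm{PY}(\sigma,\alpha;P)$. We write $H_n$ for the least $H$ such that some $n$-exact $\tilde p$ is almost surely supported on at most $H$ points.

The construction requires a law for the jumps and a law for their number. For the jumps, start from

$$
\rho(\mathrm dx)=\frac{x^{-1-\sigma}e^{-x}}{\Gamma(1-\sigma)}\,\mathrm dx\quad(x>0),\qquad \int x^j\rho(\mathrm dx)=(1-\sigma)_{j-1}\quad(j\ge1).
$$

The measure $x\rho(\mathrm dx)$ is a gamma distribution. Its orthogonal polynomial of degree $\ell$, normalized to equal one at the origin, is the Laguerre polynomial

$$
q_\ell(x)=\sum_{j=0}^\ell\binom{\ell}{j}\frac{(-x)^j}{(1-\sigma)_j}.
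$$

Let $x_1,\dots,x_\ell>0$ be its zeros and $c_1,\dots,c_\ell>0$ the associated Gaussian quadrature weights. Set

$$
\rho_\ell=\sum_{i=1}^\ell\frac{c_i}{x_i}\,\delta_{x_i},\qquad M_\ell=\sum_{j=1}^\ell\frac{(j-1)!}{(1-\sigma)_j}. \tag{4}
$$

For $\sigma=0$, $M_\ell$ is the harmonic number. For $\sigma>0$ the sum telescopes, giving $M_\ell=\{\ell!/(1-\sigma)_\ell-1\}/\sigma\sim\Gamma(1-\sigma)\ell^\sigma/\sigma$.

**Proposition 1.** *If $f$ is a polynomial of degree at most $2\ell$ with $f(0)=0$, then $\int f\,\mathrm d\rho_\ell=\int f\,\mathrm d\rho$. Moreover, the total mass of $\rho_\ell$ is*

$$
\int(1-q_\ell^2)\,\mathrm d\rho=M_\ell .
$$

We turn to the number of jumps. Fix $n\ge2$ and put

$$
L=\lceil n/2\rceil,\qquad M=M_L,\qquad D_n=(\alpha+n\sigma)M .
$$

For an integer $H\ge n$, define positive numbers $\zeta_1,\dots,\zeta_{n-1}$ by

$$
\zeta_{2i-1}=\frac{M(\alpha+i\sigma)(H+1-i)}{(H+2-2i)(H+1-2i)},\qquad
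\zeta_{2i}=\frac{Mi\{\alpha+(H+1-i)\sigma\}}{(H+1-2i)(H-2i)} .
$$

Let $W$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and $W_{j,j+1}=\zeta_j^{1/2}$. Let $\omega$ be the spectral measure of $W^2$ at the first coordinate vector. This is the probability measure on the eigenvalues of $W^2$ whose $k$th moment is $(W^{2k})_{11}$.

**Proposition 2.** *If $H\ge\lfloor2(n+D_n)\rfloor$, then $\omega$ is supported on $[0,1]$ and*

$$
\frac{(H-1)!}{(H-k)!}\int t^{k-1}\omega(\mathrm dt)=v_kM^{k-1}\qquad(k=1,\dots,n). \tag{5}
$$

**Definition 2.** Let $H\ge\lfloor2(n+D_n)\rfloor$. Under a reference law $\mathbb P_0$, let

$$
T\sim\omega,\qquad N-1\mid T\sim\mathrm{Bin}(H-1,T),\qquad J_1,\dots,J_N\mid N,T\overset{\rm iid}{\sim}\rho_L/M .
$$

Give $(T,N,J_1,\dots,J_N)$ the law $\mathbb P$ defined by

$$
\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_0}\propto\frac{(J_1+\dots+J_N)^n}{N}, \tag{6}
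$$

and let $\tilde\theta_h\overset{\rm iid}{\sim}P$ independently. The *Pitman–Yor quadrature process* is

$$
\tilde p_H=\sum_{h=1}^N\frac{J_h}{J_1+\dots+J_N}\,\delta_{\tilde\theta_h},
$$

and we write $\tilde p_H\sim\mathrm{PYQ}(\sigma,\alpha,n,H;P)$.

The process has at most $H$ atoms. Both $\rho_L$ and $\omega$ have finite support, and they need to be computed only once.

## 3 Distributional properties

The tilt in (6) cancels the normalizing denominator in the likelihood of $n$ observations. What remains is a product of moments covered by Propositions 1 and 2.

**Theorem 1.** *Let $n\ge2$ and $H\ge\lfloor2(n+D_n)\rfloor$. Then $\tilde p_H\sim\mathrm{PYQ}(\sigma,\alpha,n,H;P)$ is $n$-exact. In particular, its exchangeable partition probability function equals $\Pi_\infty$ for all sample sizes up to $n$.*

For example, when $n=2$ all jumps are equal and (6) is proportional to $N$. The probability of a tie is then $1/E_0(N)=1/\{1+(\alpha+\sigma)M_1\}=(1-\sigma)/(1+\alpha)$, as (1) requires.

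By Theorem 1, the first $n$ draws follow the usual Pitman–Yor urn, and the number of clusters has its usual law. Equivalently,

$$
E\Big\{\prod_{i=1}^n\tilde p_H(A_i)\Big\}=E\Big\{\prod_{i=1}^n\tilde p_\infty(A_i)\Big\}
$$

for all measurable $A_1,\dots,A_n$. Lijoi et al. (2019) deduce their Theorem 5 from the convergence of these moments. Here the moments coincide, so their argument also gives weak convergence of the quadrature process to $\tilde p_\infty$ as $n\to\infty$.

Now consider data $Y_i\mid\theta_i\sim\mathcal K(\cdot\,;\theta_i)$, independently for $i=1,\dots,n$.

**Corollary 1.** *Under an $n$-exact prior, and for every kernel $\mathcal K$, the marginal density of the data and the posterior law of $\theta^{(n)}$ are those of the Pitman–Yor mixture. Both distances in (2) are zero.*

*Conversely, let $\Theta=\mathbb R$ and let $\mathcal K$ be a Gaussian location kernel. Then every prior whose marginal density for $n$ observations equals $m_\infty$ is $n$-exact.*

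**Remark 1.** A change of prior is needed to improve the rate in (2). Under the multinomial process, two draws from different stick-breaking components coincide with probability $1/H$. The probability of a tie therefore exceeds its Pitman–Yor value by $(\alpha+\sigma)/\{(\alpha+1)H\}$. This is a lower bound on the distance between the partition laws for every $n\ge2$.

## 4 Posterior distribution and sampling

The posterior splits into occupied and unoccupied components, as in Argiento and De Iorio (2022). Because of the tilt, the latent variable that usually accounts for the normalization is absent.

**Theorem 2.** *Let $\theta^{(n)}$ be a sample from $\tilde p_H\sim\mathrm{PYQ}(\sigma,\alpha,n,H;P)$, with distinct values $\theta_1^*,\dots,\theta_k^*$ and frequencies $n_1,\dots,n_k$. Given $\theta^{(n)}$, the process $\tilde p_H$ is distributed as the normalization of*

$$
\sum_{j=1}^kJ_j^*\delta_{\theta_j^*}+\sum_{h=1}^{\bar N}\bar J_h\delta_{\bar\theta_h}.
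$$

*Here the variables $J_j^*$, $\bar J_h$, $\bar\theta_h$ and $\bar N$ are independent, with*

$$
J_j^*\sim\frac{x^{n_j}\rho_L(\mathrm dx)}{(1-\sigma)_{n_j-1}},\qquad \bar J_h\sim\rho_L/M,\qquad\bar\theta_h\sim P.
$$

*The law of $\bar N$ is the mixture of $\mathrm{Bin}(H-k,t)$ with mixing distribution proportional to $t^{k-1}\omega(\mathrm dt)$. If $k<n$, its mean is $(\alpha+k\sigma)M$.*

All weights can thus be sampled directly from finite distributions. To simulate the prior, or the posterior given fewer than $n$ draws, one first completes the sample to size $n$ with the Pitman–Yor urn and then applies Theorem 2.

For mixtures, Theorem 2 gives a blocked Gibbs sampler with three steps. Allocate the observations to the atoms of $\tilde p_H$, update the occupied locations given the partition and the data, and redraw $\tilde p_H$. The allocation step uses at most $nH$ kernel evaluations. By Corollary 1, the target marginal of $\theta^{(n)}$ is exactly the Pitman–Yor posterior.

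**Remark 2.** Exactness concerns the law of the sample. The posterior of the whole random measure remains concentrated on finitely supported measures. If exact predictions for $n'$ further observations are wanted, it suffices to use an $(n+n')$-exact prior.

## 5 Minimal representations of the Pitman–Yor process

The next theorem shows that no prior can reduce the dimension in Theorem 1 by more than a universal factor.

**Theorem 3.** *For all integers $k,\ell\ge1$ with $k+2\ell\le n$,*

$$
H_n\ge k+(\alpha+k\sigma)M_\ell . \tag{7}
$$

*Consequently, for all $n\ge7$, $\sigma\in[0,1)$ and $\alpha>-\sigma$,*

$$
\tfrac18(n+D_n)\le H_n\le2(n+D_n).
$$

*For fixed $\sigma\in(0,1)$ and $\alpha$, with $C_\sigma=2^{-\sigma}\Gamma(1-\sigma)$,*

$$
\frac{\sigma^\sigma}{(1+\sigma)^{1+\sigma}}\,C_\sigma\le\liminf_{n\to\infty}\frac{H_n}{n^{1+\sigma}}\le\limsup_{n\to\infty}\frac{H_n}{n^{1+\sigma}}\le2C_\sigma .
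$$

The two factors in (7) explain the exponent $1+\sigma$. After $k$ distinct values have been observed, the unobserved part of a Pitman–Yor process has parameter $\alpha+k\sigma$ (Pitman, 1996). Reproducing $2\ell$ further draws requires at least $M_\ell$ atoms per unit of this parameter. Both $k$ and $\ell$ can be proportional to $n$.

We do not determine whether $H_n/n^{1+\sigma}$ converges. In the Dirichlet case, however, both the first and the second term of $H_n$ can be found.

**Theorem 4.** *Let $\sigma=0$ and fix $\alpha>0$. Then*

$$
\lim_{n\to\infty}\frac{H_n-n}{\log\log n}=2\alpha .
$$

In particular, for no $\alpha$ does a bounded number of atoms beyond $n$ suffice for all $n$.

The upper bound uses a refinement of Definition 2 with two jump distributions. Configurations with close to $n$ atoms need to match only about $\log n$ moments of $\rho$. By Proposition 1, this takes a jump intensity of total mass $\mu\sim\alpha\log\log n$. The factor $2$ comes from the degree needed for a polynomial $R$ to make $R(z)e^{-\mu z}$ nearly constant on the unit disc. That threshold belongs to the theory of weighted polynomial approximation of Pritsker and Varga (1997). The versions needed here are proved directly below.

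## A Supplementary material

### Background on polynomials and continued fractions

We use four classical facts.

(F1) The $\ell$-point Gaussian quadrature has positive weights and is exact up to degree $2\ell-1$. For the weight $e^{-x}$ on $(0,\infty)$, its nodes lie in $(0,4\ell)$ (Szegő, 1975).

(F2) As formal power series, Gauss's continued fraction reads

$$
\sum_{k\ge0}\frac{(a)_k}{(c)_k}z^k=\cfrac{1}{1-\cfrac{g_1z}{1-\cfrac{g_2z}{1-\cdots}}},
$$

where

$$
g_{2i-1}=\frac{(a+i-1)(c+i-2)}{(c+2i-3)(c+2i-2)},\qquad g_{2i}=\frac{i(c-a+i-1)}{(c+2i-2)(c+2i-1)}
$$

(Wall, 1948). The coefficient of $z^k$ in such a fraction is the sum, over Dyck paths of length $2k$, of the product of the weights $g_j$ attached to the descents from height $j$ (Flajolet, 1980). For each $k$, this gives an identity of rational functions in $(a,c)$ involving only $g_1,\dots,g_k$.

(F3) A polynomial $f$ of degree at most $n$ satisfies Markov's inequality $\max|f'|\le(2n^2/a)\max|f|$ on $[0,a]$ (Borwein and Erdélyi, 1995). Integrating $|f|$ on one side of a maximum point gives $\max_{[0,a]}|f|\le(4n^2/a)\int_0^a|f|$.

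(F4) Let $e_i$ be the elementary symmetric polynomials of a probability vector of length $H$. Newton's inequalities imply $e_{i+1}\le e_i(H-i)/\{(i+1)H\}$ (Hardy et al., 1952, §2.22).

### Proofs of Propositions 1 and 2

The first assertion of Proposition 1 is (F1) applied to $f(x)/x$. The polynomials $1-q_\ell$ and $1-q_\ell^2$ vanish at zero and equal one at the nodes. Hence both have $\rho$-integral equal to the total mass of $\rho_\ell$. Finally,

$$
\begin{aligned}
\int(1-q_\ell)\,\mathrm d\rho&=\sum_{j=1}^\ell\binom\ell j\frac{(-1)^{j-1}}{j-\sigma}
=\int_0^1\frac{1-(1-u)^\ell}{u^{1+\sigma}}\,\mathrm du\\
&=\sum_{j=1}^\ell\int_0^1u^{-\sigma}(1-u)^{j-1}\,\mathrm du=M_\ell .
\end{aligned}
$$

For Proposition 2, first let $\sigma>0$, and take $a=\alpha/\sigma+1$ and $c=1-H$ in (F2). Then $\zeta_j=-\sigma Mg_j$ for $j\le n-1$, and none of the denominators vanishes. For $k\le n-1$, the entry $(W^{2k})_{11}$ is the Dyck path sum with weights $\zeta_j$. Therefore

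$$
(W^{2k})_{11}=(-\sigma M)^k\frac{(\alpha/\sigma+1)_k}{(1-H)_k}=v_{k+1}M^k\frac{(H-k-1)!}{(H-1)!},
$$

which is (5). The case $\sigma=0$ follows by continuity, treating $M$ as a free variable.

It remains to bound the spectrum. Put $g=H+1-n\ge n+2D_n$ and $D'=M(\alpha+n\sigma/2)\in(0,D_n]$. In the definition of $\zeta_j$ for $j\le n-1$, we have $i\le n/2$, and both factors of the denominator are at least $g$. Hence

$$
\zeta_{2i-1}\le\frac{D'}{g}\Big(1+\frac n{2g}\Big),\qquad
\zeta_{2i}\le\frac n{2g}\Big(\sigma M+\frac{D'}g\Big).
$$

The sum of these two bounds is $D_n/g+nD'/g^2$. The norm of $W$ is at most its largest row sum, so

$$
\|W\|^2\le2D_n(g+n)/g^2\le1,
$$

where the last step uses $g(g-2D_n)\ge2D_nn$. ∎

### Proofs of Theorems 1 and 2 and Corollary 1

Fix a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$. Given the jumps, its probability is

$$
(J_1+\dots+J_N)^{-n}\sum_{i_1,\dots,i_k\ \rm distinct}\ \prod_{j=1}^kJ_{i_j}^{n_j}.
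$$

The first factor cancels against (6). By symmetry we may relabel the occupied components as $1,\dots,k$, which produces a factor $N!/(N-k)!$. Moreover, for $k\le N\le H$,

$$
\frac{(N-1)!}{(N-k)!}\,\mathrm{Bin}(N-1;H-1,t)=\frac{(H-1)!}{(H-k)!}\,t^{k-1}\,\mathrm{Bin}(N-k;H-k,t).
$$

Thus, up to a constant that does not depend on the partition, the joint law of the partition and the relabeled variables is

$$
\frac{(H-1)!}{(H-k)!}\,t^{k-1}\omega(\mathrm dt)\,\mathrm{Bin}(N-k;H-k,t)\prod_{j=1}^k\frac{x_j^{n_j}\rho_L(\mathrm dx_j)}{M}\prod_{h=k+1}^N\frac{\rho_L(\mathrm dx_h)}{M}. \tag{8}
$$

Since $n_j\le2L$, Propositions 1 and 2 show that (8) has total mass $M^{-1}v_k\prod_j(1-\sigma)_{n_j-1}$. The partition law is therefore proportional to (1), and hence equal to it. The locations are independent draws from $P$, independent of the jumps and the allocations. This proves $n$-exactness. Smaller sample sizes follow by marginalization.

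The product form of (8) gives the posterior in Theorem 2. For $k<n$, equation (5) yields

$$
E(\bar N)=(H-k)\frac{\int t^k\,\omega(\mathrm dt)}{\int t^{k-1}\,\omega(\mathrm dt)}=(\alpha+k\sigma)M.
$$

The first part of Corollary 1 holds because the kernel and the law of $\theta^{(n)}$ determine the joint law of $\theta^{(n)}$ and the data. For the converse, the characteristic function of the data is that of $\theta^{(n)}$ multiplied by a Gaussian factor that never vanishes. ∎

### Proof of Theorem 3

Let $\tilde p$ be $n$-exact with at most $H$ atoms. Since $n$ distinct values have positive probability, $H\ge n$. Pad the masses of $\tilde p$ with zeros to length $H$, and list them in uniformly random order as $\pi=(\pi_1,\dots,\pi_H)$. By (1) and exchangeability, for positive integers $n_1,\dots,n_k$ with sum $m\le n$,

$$
E\Big(\prod_{j=1}^k\pi_j^{n_j}\Big)=\frac{(H-k)!}{H!}\,\frac{v_k}{(\alpha+1)_{m-1}}\prod_{j=1}^k\int x^{n_j}\rho(\mathrm dx). \tag{9}
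$$

For a polynomial $f$ in $H$ variables with no constant term, define

$$
\mathcal L(f)=\frac1{\Gamma(\alpha+1)}\int_0^\infty E\{f(s\pi)\}\,s^{\alpha-1}e^{-s}\,\mathrm ds .
$$

The integral converges because $\alpha>-1$. On a monomial of degree $m\le n$, it equals (9) with the denominator $(\alpha+1)_{m-1}$ removed.

The polynomial $f=x_1\cdots x_k\,q_\ell(x_{k+1})^2$ is nonnegative on the positive orthant and has degree $k+2\ell\le n$. Writing $q_\ell^2=1-(1-q_\ell^2)$ and using Proposition 1, we get

$$
0\le\mathcal L(f)=\frac{(H-k)!}{H!}\,v_k\Big\{1-\frac{(\alpha+k\sigma)M_\ell}{H-k}\Big\}.
$$

This proves (7).

For $n\ge7$, take $\ell=\lceil n/4\rceil$ and $k=n-2\ell$. Then $k-1\ge(n-1)/4$: this is checked directly for $n=7,8$, and follows from $k\ge(n-3)/2$ for $n\ge9$. Hence $k\ge n/4$ and

$$
\alpha+k\sigma=(\alpha+\sigma)+(k-1)\sigma\ge(\alpha+n\sigma)/4.
$$

The summands of $M_\ell$ in (4) decrease, so $M_L\le M_{2\ell}\le2M_\ell$. Thus (7) gives $H_n\ge(n+D_n)/8$. The upper bound is Theorem 1.

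For fixed $\sigma>0$ we have $D_n\sim C_\sigma n^{1+\sigma}$, which gives the upper limit. The lower limit follows from (7) with $k=\lfloor n/(1+\sigma)\rfloor$ and $\ell=\lfloor(n-k)/2\rfloor$. ∎

### Proof of Theorem 4: upper bound

Throughout the remaining proofs $\sigma=0$. We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a series, and $\mathrm{Po}(\lambda)$ for a Poisson variable with mean $\lambda$.

**Lemma 1.** *Fix $\delta\in(0,1)$ and let $d=\lceil(2+\delta)\mu\rceil$. For all large $\mu$ there is a real polynomial $R$ of degree at most $d$, with $R(1)=e^\mu$, such that the Taylor coefficients $w_i$ of $R(z)e^{-\mu z}/(1-z)$ satisfy*

$$
w_i\ge0,\qquad|w_{d+i}-1|\le e^{3\mu}\frac{\mu^{i+1}}{(i+1)!}\qquad(i\ge0).
$$

*Proof.* Work in the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. The function $\varphi(z)=e^{\mu(z-1/z)}$ has modulus one on the circle. By Cauchy's estimate, its coefficients satisfy $|\varphi_k|\le\exp(2\mu\sinh s-ks)$ for every $s>0$. Choosing $s$ with $2\sinh s<(2+\delta)s$ shows that $\eta=\sum_{k>d}|\varphi_k|$ is exponentially small in $\mu$.

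Let $U$ be the closed span of $\{z^k:k<0\}$, and $V$ that of $\{\varphi^{-1}z^k:k>d\}$. If $u$ has only nonpositive frequencies, the part of $\varphi u$ with frequencies above $d$ involves only the $\varphi_k$ with $k>d$. That part has norm at most $\eta\|u\|$, so $|\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $v\in V$. For $u\in U$ and $v\in V$ it follows that $\|u+v\|^2\ge(1-\eta^2)\|v\|^2$, and hence

$$
|\langle1,u+v\rangle|=|\langle1,v\rangle|\le\eta\|v\|\le2\eta\|u+v\|.
$$

The projection $f$ of the constant $1$ onto $(U+V)^\perp$ therefore satisfies $\|f-1\|\le2\eta$ and $\|f\|\le1$.

Now $f$ has no negative frequencies, and $\varphi f$ has none above $d$. So $R_0=e^{\mu z}f=e^{\mu/z}\varphi f$ is a polynomial of degree at most $d$, with $\|R_0\|_1\le(d+1)^{1/2}e^\mu$. In particular, $f=R_0e^{-\mu z}$ is entire. Cauchy's estimate on $|z|=e$ gives $|f_i|\le\|R_0\|_1e^{d+e\mu-i}$, so $\sum_{i>8\mu}|f_i|\to0$. Applying the Cauchy–Schwarz inequality to the remaining coefficients, we obtain $\|f-1\|_1\to0$.

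Set $R=R_0/f(1)$. Then $R(1)=e^\mu$, and $\|R\|_1\le e^{2\mu}$ for large $\mu$. The numbers $w_i=(f_0+\dots+f_i)/f(1)$ are positive. Finally,

$$
|w_{d+i}-1|\le\|R\|_1\sum_{j>i}\frac{\mu^j}{j!}\le e^{3\mu}\frac{\mu^{i+1}}{(i+1)!}.\qquad∎
$$

*Step 1: an algebraic formulation.* Consider real polynomials in $y_1,\dots,y_n$, where $y_j$ has weight $j$, and set every monomial of total weight greater than $n$ equal to zero. For a finitely supported finite measure $\nu\ge0$ on $[0,\infty)$, put

$$
[\nu]=\int\Big(1+\sum_{j=1}^nx^jy_j\Big)\nu(\mathrm dx).
$$

Let $\mathcal C_H$ be the set of finite sums of products of $H$ such elements. Since $[c\delta_0]=c$, these sets are increasing convex cones, and $\mathcal C_H\mathcal C_{H'}\subset\mathcal C_{H+H'}$. Put $A=\alpha\sum_{j=1}^n(j-1)!\,y_j$, so that $A^{n+1}=0$.

We claim that $e^A\in\mathcal C_H$ implies $H_n\le H$. Indeed, in that case

$$
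e^A=\int\prod_{h=1}^H\Big(1+\sum_jx_h^jy_j\Big)\tau(\mathrm dx)
$$

for a finitely supported measure $\tau$ on $[0,\infty)^H$. Compare the coefficients of $y_{n_1}\cdots y_{n_k}$ for $\sum_j n_j=n$. The same multiplicity factor appears on both sides, and we get

$$
\int\sum_{i_1,\dots,i_k\ \rm distinct}\ \prod_{j=1}^kx_{i_j}^{n_j}\,\tau(\mathrm dx)=\alpha^k\prod_{j=1}^k(n_j-1)! .
$$

Draw $x$ from the law proportional to $(\sum_hx_h)^n\tau(\mathrm dx)$, normalize it, and attach independent locations from $P$. The resulting partition law is proportional to (1), so this prior is $n$-exact.

Now fix $\delta\in(0,1)$ and set

$$
\ell=\lceil\log n\,\log\log n\rceil,\qquad\mu=\alpha M_\ell,\qquad\Lambda=\alpha M_n+1,\qquad n_0=n-\ell .
$$

Then $\mu\sim\alpha\log\log n$, $\Lambda\sim\alpha\log n$ and $\Lambda+\log n=o(\ell)$. Take $d$ and $w_i$ from Lemma 1 and let $H=n+d$. It suffices to prove that $e^A\in\mathcal C_H$ for all large $n$.

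By Proposition 1, the cone $\mathcal C_1$ contains

$$
Z=\alpha[\rho_n]+1=\Lambda+A,\qquad X=\alpha[\rho_\ell]=\mu+A-B,
$$

where $B$ is a linear combination of the $y_j$ with $j>2\ell$.

*Step 2: domination of $B$.* Let $\varepsilon=e^{-5\ell}$. We show that, for large $n$,

$$
Z^p\pm(\varepsilon B)^p\in\mathcal C_p\qquad(p\ge1). \tag{10}
$$

The coefficients of $1,y_1,\dots,y_n$ in $Z\pm\varepsilon B$ are the values at $1,x,\dots,x^n$ of the functional

$$
\mathcal L_\pm(f)=(1\pm\varepsilon)\alpha\int f\,\mathrm d\rho_n\mp\varepsilon\alpha\int f\,\mathrm d\rho_\ell+\{1\mp\varepsilon(\Lambda-1-\mu)\}f(0).
$$

Let $f\ne0$ be a polynomial of degree at most $n$ that is nonnegative on $[0,\infty)$. By (F1), (F3) and $M_\ell\le\ell$,

$$
\int f\,\mathrm d\rho_\ell\le\ell\max_{[0,4\ell]}f\le n^2e^{4\ell}\int_0^\infty f(x)e^{-x}\,\mathrm dx
=n^2e^{4\ell}\int xf\,\mathrm d\rho_n\le4n^3e^{4\ell}\int f\,\mathrm d\rho_n .
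$$

This chain also shows that $\int f\,\mathrm d\rho_n>0$. Since $n^3e^{4\ell}\varepsilon\to0$ and $\varepsilon\Lambda\to0$, for large $n$ we have $\mathcal L_\pm(f)>0$ for every such $f$.

If $Z\pm\varepsilon B$ were outside the convex cone $\mathcal C_1$, a separating hyperplane would give such an $f$ with $\mathcal L_\pm(f)\le0$. This proves (10) for $p=1$. For general $p$, average $\prod_{i=1}^p(Z+s_i\varepsilon B)$ over all sign vectors $(s_1,\dots,s_p)$ with a prescribed product.

*Step 3: a decomposition of $e^A$.* Define

$$
S=e^{-\Lambda}\sum_{N=0}^{n_0}\frac{Z^N}{N!},\qquad\Phi(x)=\sum_{N=0}^Hu_N\frac{x^N}{N!},
$$

where

$$
u_N=e^{-\mu}\big[w_{H-N}-\mathrm{pr}\{\mathrm{Po}(\Lambda-\mu)\le n_0-N\}\big].
$$

Write $\Phi(\mu+x)=\sum_kc_kx^k/k!$, so that $c_k=\sum_{i=0}^{H-k}u_{k+i}\mu^i/i!$. The sum $\sum_iw_{H-k-i}\mu^i/i!$ is the coefficient of $z^{H-k}$ in $R(z)/(1-z)$. For $k\le n$ we have $H-k\ge d$, so this coefficient equals $R(1)=e^\mu$. Convolving the two Poisson laws then gives

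$$
c_k=\mathrm{pr}\{\mathrm{Po}(\Lambda)>n_0-k\}\qquad(k\le n). \tag{11}
$$

On the other hand, $S=\sum_k\mathrm{pr}\{\mathrm{Po}(\Lambda)\le n_0-k\}A^k/k!$. Therefore

$$
e^A=S+\Phi(\mu+A)=\Phi(X)+S+\Delta,\qquad\Delta=\Phi(\mu+A)-\Phi(\mu+A-B). \tag{12}
$$

All the $u_N$ are nonnegative for large $n$. For $N>n_0$ this follows from $w_i\ge0$. For $N=n_0-j$ with $j\ge0$, we have $H-N=d+\ell+j$, and Lemma 1 gives

$$
|1-w_{H-N}|\le e^{3\mu}\frac{\mu^\ell}{\ell!}\frac{\mu^{j+1}}{(j+1)!}\le e^{-\Lambda}\frac{(\Lambda-\mu)^{j+1}}{(j+1)!}\le\mathrm{pr}\{\mathrm{Po}(\Lambda-\mu)>j\}.
$$

Here we used that $\Lambda\ge2\mu$ and $\mu^\ell/\ell!\le e^{-\ell}\le e^{-\Lambda-3\mu}$ for large $n$. Hence $\Phi(X)\in\mathcal C_H$.

*Step 4: absorbing the error.* The product $B^pA^k$ vanishes unless $k+(2\ell+1)p\le n$. Thus

$$
\Delta=-\sum_{p\ge1}\ \sum_{0\le k\le n-(2\ell+1)p}c_{k+p}\frac{(-B)^pA^k}{p!\,k!}.
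$$

In this sum $k+p\le n_0-\ell p$. By (11) and Chernoff's bound, $c_{k+p}\le\exp\{(e^6-1)\Lambda-6\ell p\}$. Substituting $A=Z-\Lambda$, we obtain

$$
\Delta=\sum_{p\ge1,\ i\ge0,\ i+p\le n_0}b_{p,i}\frac{B^pZ^i}{p!\,i!},\qquad|b_{p,i}|\le\exp(e^6\Lambda-6\ell p).
$$

By (10), each term belongs to $\mathcal C_{i+p}$ after adding $|b_{p,i}|\varepsilon^{-p}Z^{i+p}/(p!\,i!)$. For each $N\le n_0$, the total multiple of $Z^N/N!$ that has to be added is

$$
\sum_{p=1}^N\binom Np|b_{p,N-p}|\,\varepsilon^{-p}\le\exp(e^6\Lambda)\sum_{p\ge1}(ne^{-\ell})^p\le e^{-\Lambda}
$$

for large $n$. This is no more than the multiple contained in $S$, so $S+\Delta\in\mathcal C_{n_0}$.

By (12), $e^A\in\mathcal C_H$. Hence $H_n\le n+\lceil(2+\delta)\mu\rceil$ for large $n$, and $\delta$ is arbitrary. ∎

### Proof of Theorem 4: lower bound

Suppose that, for some $\delta\in(0,1)$ and along a subsequence,

$$
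0\le d=H_n-n\le(2-\delta)\alpha\log\log n .
$$

Put $H=H_n$, and let $\pi$ be an exchangeable probability vector satisfying (9). Fix $r\in(1-\delta/2,1)$ and set

$$
\ell=\Big\lfloor\frac{\log n}{(\log\log n)^2}\Big\rfloor,\qquad\gamma=\frac{\alpha r}{n^2},\qquad\lambda=\alpha r(M_\ell-3).
$$

Then $\ell\log\ell=o(\log n)$ and $\lambda\sim\alpha r\log\log n$. For some fixed $\kappa\in(0,1)$ and all large $n$ in the subsequence,

$$
d\le(2-2\kappa)\lambda\le\ell. \tag{13}
$$

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $r$.

*Step 1: a generating function.* Let $\mathrm{pr}^*$ be the law of $\pi$ tilted by $\prod_h(\pi_h+\gamma)$, and put $p_h=\gamma/(\pi_h+\gamma)$. Consider the probability generating function

$$
G(z)=\frac{E\prod_h(\pi_h+\gamma z)}{E\prod_h(\pi_h+\gamma)}=E^*\prod_{h=1}^H(1-p_h+p_hz)=\sum_{j\ge0}g_jz^j .
$$

Here $g_j\propto\gamma^jE\{e_{H-j}(\pi)\}$. By (9), $E\{e_k(\pi)\}=\alpha^k/\{k!(\alpha)_k\}$ for $k\le n$. Therefore

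$$
g_{d+i}=g_d\,r^i\prod_{s=0}^{i-1}a_s\qquad(i\ge0),
$$

where $a_s=(n-s)(n-s-1+\alpha)/n^2$ for $s<n$ and $a_s=0$ otherwise.

We have $0\le a_s\le1+\alpha/n$ and $|a_s-1|\le C(s+1)/n$. So the product differs from one by at most $Ci^2(1+\alpha/n)^i/n$. Since $r<1$ and $g_d\le1$,

$$
\sum_{i\ge0}|g_{d+i}-g_dr^i|\le\frac Cn,\qquad G'(1)\le d+C,\qquad\sum_{j>d+4\ell}g_j\le Ce^{-c\ell}. \tag{14}
$$

Define $Q(z)=(1-rz)\sum_{j<d}g_jz^j+g_dz^d$, a polynomial of degree at most $d$. By (14),

$$
Q(z)=(1-rz)G(z)+O(1/n)\quad\text{uniformly on }|z|=1. \tag{15}
$$

*Step 2: concentration of the weights.* Let $f(x)=\{1-q_\ell(x)^2\}/x$. This is a polynomial of degree $2\ell-1$ with $\|f\|_1\le4^\ell$. It satisfies

$$
f(x)\le\min(1/x,4^\ell)\quad(x\ge0),\qquad\int_0^\infty f(x)e^{-x}\,\mathrm dx=M_\ell,
$$

the latter by Proposition 1. With $f_+=\max(f,0)$, define the symmetric event

$$
\mathcal B=\Big\{\frac1n\sum_{h=1}^Hf_+(n\pi_h)<M_\ell-2\Big\}.
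$$

Put $k=n-4\ell$, and let $\mathrm{pr}_k$ be the law of $\pi$ tilted by $\pi_1\cdots\pi_k$. For nonnegative integers $a,b$ with $a+b\le4\ell$, equation (9) gives

$$
E_k\{(n\pi_1)^a(n\pi_2)^b\}=\frac{a!\,b!\,n^{a+b}}{(\alpha+k)_{a+b}}=a!\,b!\,\{1+O(\ell^2/n)\}.
$$

The leading terms are the moments of two independent standard exponential variables, under which $\bar f=f-M_\ell$ is centered. Since $16^\ell(4\ell)!=n^{o(1)}$, it follows that

$$
E_k\{\bar f(n\pi_1)^2\}\le n^{o(1)},\qquad|E_k\{\bar f(n\pi_1)\bar f(n\pi_2)\}|\le n^{-1+o(1)} .
$$

For large $n$, the event $\mathcal B$ implies $k^{-1}\sum_{h\le k}\bar f(n\pi_h)<-1$. Chebyshev's inequality therefore gives $\mathrm{pr}_k(\mathcal B)\le n^{-1+o(1)}$.

We transfer this bound to $\mathrm{pr}^*$ using $\prod_h(\pi_h+\gamma)=\sum_i\gamma^{H-i}e_i(\pi)$. By (14), the terms with $i<k$ contribute at most $Ce^{-c\ell}$ to any $\mathrm{pr}^*$-probability. For $i\ge k$ we have $H-i\le5\ell$, so (F4) gives $\gamma^{-1}e_{i+1}\le C\ell e_i$. Consequently, pointwise in $\pi$,

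$$
\sum_{i\ge k}\gamma^{H-i}e_i\le(5\ell+1)(C\ell)^{5\ell}\gamma^{H-k}e_k=n^{o(1)}\gamma^{H-k}e_k .
$$

On symmetric events, tilting by $e_k$ is the same as tilting by $\pi_1\cdots\pi_k$. Hence

$$
\mathrm{pr}^*(\mathcal B)\le Ce^{-c\ell}+n^{o(1)}g_{H-k}\,\mathrm{pr}_k(\mathcal B)\le Ce^{-c\ell}+n^{-1+o(1)}. \tag{16}
$$

*Step 3: decay on the unit circle.* Let $N_0$ be the number of indices with $\pi_h<n^{-3/2}$. Each such index has $p_h\ge cn^{-1/2}$. Since $E^*(\sum_hp_h)=G'(1)\le C\ell$,

$$
\mathrm{pr}^*(N_0>n^{3/4})\le C\ell n^{-1/4}. \tag{17}
$$

For every other index,

$$
p_h(1-p_h)=\frac{\gamma/\pi_h}{(1+\gamma/\pi_h)^2}\ge(1-Cn^{-1/2})\,\frac{\alpha r}{n}\,f_+(n\pi_h).
$$

Outside the events in (16) and (17), and for large $n$, we thus have

$$
\sum_hp_h(1-p_h)\ge(1-Cn^{-1/2})\,\alpha r\,(M_\ell-2-4^\ell n^{-1/4})\ge\lambda .
$$

Because $\lambda=O(\log\ell)$, the two exceptional events have total probability at most $e^{-2\lambda}$ for large $n$.

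On $|z|=1$ we have $|1-p+pz|^2=1-2p(1-p)(1-\operatorname{Re}z)$. It follows that

$$
|G(z)|\le e^{-\lambda(1-\operatorname{Re}z)}+e^{-2\lambda}\le2e^{-\lambda(1-\operatorname{Re}z)}.
$$

Together with (15) and $1/n=o(e^{-2\lambda})$, this yields

$$
|Q(z)|\le5e^{-\lambda(1-\operatorname{Re}z)}\quad(|z|=1),\qquad Q(1)\to1-r>0. \tag{18}
$$

*Step 4: the degree of $Q$ is too small.* Let $F(z)=Q(z)e^{\lambda(1-z)}/5$. By (18) and the maximum principle, $|F|\le1$ on the unit disc.

The function $z^{-d}Q(z)e^{\lambda(1-1/z)}/5$ is analytic on $|z|\ge1$, including at infinity. Its modulus is at most one on the circle, and hence also outside it. For $s\ge0$ this gives

$$
\log|F(e^{s+\mathrm i\vartheta})|\le ds-2\lambda\sinh s\,\cos\vartheta .
$$

Fix $b\in(0,1)$ with $2\cos b\ge2-\kappa$. By (13), the bounds inside and outside the disc imply

$$
\log|F(e^w)|\le-\kappa\lambda\max(\operatorname{Re}w,0)\qquad(|w|=b).
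$$

The function $w\mapsto\log|F(e^w)|$ is subharmonic. Averaging over $|w|=b$ gives $\log|F(1)|\le-c'\lambda$ for a fixed $c'>0$. Since $\lambda\to\infty$, this contradicts $F(1)\to(1-r)/5$.

Hence $\liminf_n(H_n-n)/\log\log n\ge2\alpha$, which completes the proof of Theorem 4. ∎
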